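# A Short Proof for Calibrated Estimators of Average Treatment Effects on the Treated: One Variance Formula and One Balance Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu & Tan (2018) constructed calibrated regression and likelihood estimators of the average treatment effect on the treated (ATT) that are locally efficient, doubly robust and intrinsically efficient. This article gives a simpler, self-contained proof. Under a correct propensity score model, one formula gives the asymptotic variance of every competing estimator, and both efficiency properties follow from Pythagoras' theorem. Under a correct outcome regression model, one exact identity gives consistency. The regression theorem is proved under the conditions of the original proof. So is the likelihood theorem, except that consistency under a wrong propensity score model uses a convergence condition on the weights, which the original does not list.

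**Key words and phrases.** Average treatment effect on the treated; Calibration; Double robustness; Empirical likelihood; Intrinsic efficiency; Local efficiency; Orthogonal projection.

## 1 Introduction

To estimate the ATT from observational data, one usually fits a propensity score (PS) model, an outcome regression (OR) model, or both. Augmented inverse probability weighted (AIPW) estimators combine the two (Robins et al. 1994). They can be *doubly robust*, meaning consistent if either model is right, and *locally efficient*, meaning that they attain an efficiency bound if both are right. For population means, Tan (2006, 2010), Cao et al. (2009) and Han (2016) also obtained *intrinsic efficiency*: minimum variance in a class of estimators whenever the PS model is right.

The ATT is harder because its efficiency bound depends on what is known about the propensity score (Hahn 1998; Chen et al. 2008). Shu & Tan (2018), henceforth ST, obtained all three properties by adding the fitted outcome regressions to the PS model. Their main result is Proposition 5, on regression estimators, together with Corollary 2 for the ATT and Proposition 6 for likelihood estimators. Shu & Tan (2020) carry the construction over to data combination.

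The proof in ST inserts an expansion of the fitted PS coefficients into separate Taylor expansions for the two treatment groups. It obtains local efficiency and double robustness by reduction to other estimators, which are analyzed beforehand. For the likelihood estimators it appeals to two further expansions from Tan (2010).

Three observations replace these steps. First, the error of every competing estimator is an ordinary sample mean minus an average of PS residuals. The score equations handle that average, and the result is a variance formula that displays both efficiency properties. Second, both calibrated estimators are weighted means satisfying the same balance equation, which gives consistency under the OR model. Third, the second step of the likelihood fit repeats, to first order, two of the equations solved in the first step.

## 2 Setup

Let $(Y_i,T_i,X_i)$, $i=1,\ldots,n$, be independent copies of an outcome $Y$, a binary treatment $T$ and covariates $X$. The outcome equals the potential outcome $Y^t$ when $T=t$. Write $\tilde E$ for a sample mean, and put
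$$
q=E(T)>0,\qquad \pi=P(T=1\mid X),\qquad m_t=E(Y\mid T=t,X),\qquad \nu^t=E(Y^t\mid T=1).
$$
The ATT is $\nu^1-\nu^0$. We assume throughout:

- (A1) $T$ and $Y^0$ are independent given $X$;
- (A2) $\pi<1$.

Then $E(Tm_t)=q\nu^t$ for $t=0,1$. The working OR and PS models are
$$
E(Y\mid T=t,X)=m_t(X;\alpha_t), \tag{1}
$$
$$
P(T=1\mid X)=\operatorname{expit}\{\gamma^\top f(X)\}, \tag{2}
$$
where $f$ contains the constant 1. Let $\hat m_t=m_t(X;\hat\alpha_t)$ be the fit from (1). For $\theta=(\gamma,\delta,\alpha_0,\alpha_1)$, the augmented PS model of ST is
$$
\pi_\theta=\operatorname{expit}\{(\gamma^\top,\delta^\top)z_\theta\},\qquad z_\theta=\{f^\top,m_0(X;\alpha_0),m_1(X;\alpha_1)\}^\top .
$$
An added regressor that is redundant has its coefficient fixed at zero. Let $\tilde\theta$ consist of $(\hat\alpha_0,\hat\alpha_1)$ and the corresponding maximum likelihood estimate of $(\gamma,\delta)$. With $\tilde\pi=\pi_{\tilde\theta}$ and $\tilde z=z_{\tilde\theta}$, the score equations are
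$$
\tilde E\{(T-\tilde\pi)\tilde z\}=0. \tag{3}
$$

For $t=0,1$, let $R_t=1\{T=t\}$ and $\sigma_t=2t-1$, and define
$$
\tilde c_1=1,\qquad \tilde c_0=\frac{\tilde\pi}{1-\tilde\pi},\qquad \tilde\eta_t=R_t\tilde c_tY,\qquad \tilde a_t=\tilde c_t(1,\hat m_t)^\top .
$$
Form $\tilde u$ by stacking $\tilde a_1$, $\tilde a_0$ and fixed linear combinations of the entries of $\tilde z$. These are chosen so that the entries of $\tilde u$ are linearly independent and their span contains those of $\tilde z$. Put
$$
\tilde\xi=(T-\tilde\pi)\tilde u .
$$
In the notation of ST, $\tilde h=\tilde\pi(1-\tilde\pi)\tilde u$, $\tilde\xi_t=\sigma_t\tilde\xi$ and $\tilde\zeta_t=R_t\tilde u$.

We write $u_\theta,\xi_\theta,\ldots$ for these quantities at a general $\theta$. The bare symbols $z,u,\xi,\ldots$ denote their values at the probability limit $\theta^\dagger$ of $\tilde\theta$. The symbols $\pi$ and $m_t$ always denote the true functions, and $\pi^\dagger=\pi_{\theta^\dagger}$.

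## 3 Semiparametric theory and AIPW estimation

Intrinsic efficiency refers to the class of AIPW estimators
$$
\hat\nu^t(b)=\tilde E(\tilde\eta_t-b^\top\tilde\xi)\big/\tilde E(T), \tag{4}
$$
indexed by constant vectors $b$. In this section model (2) is correct, so that $c_0=\pi/(1-\pi)$. The nonparametric efficiency bound for $\nu^t$ is $V^t_{\rm NP}=\operatorname{var}(\varphi^t)$, where (Hahn 1998; Chen et al. 2008)
$$
q\varphi^t=R_tc_t(Y-m_t)+T(m_t-\nu^t).
$$

Put $k_1=m_1$ and $k_0=-c_0m_0$. To include the ATT, we allow a third index $t=\Delta$, meaning the quantity for $t=1$ minus that for $t=0$. This defines $\nu^\Delta$, $\tilde\eta_\Delta$, $m_\Delta$, $k_\Delta$ and $\varphi^\Delta$. The class for the ATT is (4) with $t=\Delta$, and its bound is $V^\Delta_{\rm NP}=\operatorname{var}(\varphi^\Delta)$.

For functions of $(X,Y^0)$, use the inner product
$$
\langle A,B\rangle=E\{\pi(1-\pi)AB\}
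$$
and its norm $\|\cdot\|$. Let $\mathcal Z\subset\mathcal U$ be the spans of the entries of $z$ and of $u$. Let $QA$ be the residual of $A$ after orthogonal projection on $\mathcal Z$.

**Proposition 1.** *Assume (B1)–(B3) of Appendix I.1, and let model (2) be correct. For $t\in\{0,1,\Delta\}$ and every $b$, the estimator $\hat\nu^t(b)$ is asymptotically linear for $\nu^t$, with influence function*
$$
\varphi^t-q^{-1}(T-\pi)\,Q(m_t-k_t+b^\top u) \tag{5}
$$
*and asymptotic variance*
$$
V^t_{\rm NP}-q^{-2}\|Qm_t\|^2+q^{-2}\|Q(k_t-b^\top u)\|^2. \tag{6}
$$

## 4 Improved estimation

### 4.1 Regression estimators

For $t=0,1$, the regression estimator of ST is $\tilde\nu^t_{\rm reg}=\hat\nu^t(\tilde b_t)$, where
$$
\tilde b_t=\tilde J_t^{-1}\tilde E(\tilde\xi\tilde\eta_t),\qquad
\tilde J_t=\sigma_t\tilde E(R_t\tilde u\tilde\xi^\top)=\tilde E\big(R_t|T-\tilde\pi|\,\tilde u\tilde u^\top\big).
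$$
Their coefficient $\tilde\beta_t$ is $\sigma_t\tilde b_t$. The ATT is estimated by $\tilde\nu^\Delta_{\rm reg}=\tilde\nu^1_{\rm reg}-\tilde\nu^0_{\rm reg}$. We call model (1) correct for $\Delta$ if it is correct for both groups.

**Proposition 2** (ST, Proposition 5 and Corollary 2). *Assume (B1)–(B3), and let $t\in\{0,1,\Delta\}$.*

*(i) If model (2) is correct and model (1) is correct for $t$, then $\tilde\nu^t_{\rm reg}$ has influence function $\varphi^t$ and so attains $V^t_{\rm NP}$.*

*(ii) If at least one of these two models is correct, then $\tilde\nu^t_{\rm reg}\to\nu^t$ in probability.*

*(iii) If model (2) is correct, then no member of (4) has smaller asymptotic variance than $\tilde\nu^t_{\rm reg}$.*

**Intrinsic and local efficiency.** Under model (2), $\tilde b_t$ estimates the coefficient of the projection of $k_t$ on $\mathcal U$, and that coefficient minimizes (6). If model (1) is also correct, then $m_t\in\mathcal Z$ and $k_t\in\mathcal U$, so both norms in (6) vanish.

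**Double robustness.** For $t=0,1$, call a weight $w=R_t\tilde c_t\rho$ *balanced* if
$$
\tilde E\{w(1,\hat m_t)^\top\}=\tilde E\{\tilde\pi(1,\hat m_t)^\top\}. \tag{7}
$$
Since $\tilde\pi(1,\hat m_t)^\top=\{R_t-\sigma_t(T-\tilde\pi)\}\tilde a_t$, this is equivalent to
$$
\tilde E\{(T-\tilde\pi)\tilde a_t\}-\sigma_t\tilde E\{R_t\tilde a_t(1-\rho)\}=0. \tag{8}
$$
By (3), $T$ may replace $\tilde\pi$ in (7). Every balanced weight therefore satisfies
$$
\tilde E(w)=\tilde E(T),\qquad \tilde E(wY)=\tilde E(T\hat m_t)+\tilde E\{w(Y-\hat m_t)\}. \tag{9}
$$
Both calibrated estimators have the form $\tilde E(wY)/\tilde E(T)$ with $w$ balanced. Each is thus the OR estimator plus a weighted mean of OR residuals.

### 4.2 Likelihood estimators

The likelihood estimator of ST is computed in two steps. First, $\hat\lambda$ maximizes
$$
\ell(\lambda)=\tilde E\log(1+\lambda^\top\tilde\xi)
$$
subject to $1+\lambda^\top\tilde\xi_i>0$ for all $i$. Next, for $t=0$ or $1$, the two coordinates of $\hat\lambda$ that multiply $\tilde a_t$ are refitted so that
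$$
w=\frac{R_t\tilde c_t}{1+\lambda^\top\tilde\xi}
$$
is balanced, with positive denominators in group $t$. Call the resulting vector $\tilde\lambda^t$, and set $\tilde\nu^t_{\rm lik}=\tilde E(wY)/\tilde E(T)$ at $\lambda=\tilde\lambda^t$.

To match this with ST, note that on $\{T=t\}$ their $\omega(t,X;\lambda)$ is $1+\lambda^\top\tilde\xi$ times the fitted probability of treatment $t$. Their log likelihood therefore differs from $\ell$ by a constant, and their equation (10) is our (7).

One assertion below uses the following condition.

- (W) The weight $w$ exists with probability tending to one, and $\tilde E\{(w-w^*)^2\}\to0$ in probability for some fixed square-integrable function $w^*$ of $(T,X)$.

**Proposition 3** (ST, Proposition 6). *Assume (B1)–(B3), and let $t\in\{0,1\}$.*

*(i) Whenever it is defined, $\tilde\nu^t_{\rm lik}$ is a convex combination of the outcomes in group $t$.*

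*(ii) If model (2) is correct, then $\tilde\nu^t_{\rm lik}$ exists with probability tending to one and equals $\tilde\nu^t_{\rm reg}+o_p(n^{-1/2})$. Hence it is consistent and satisfies Proposition 2(i) and (iii), and the same holds for $\tilde\nu^1_{\rm lik}-\tilde\nu^0_{\rm lik}$.*

*(iii) If model (1) is correct for $t$ and (W) holds, then $\tilde\nu^t_{\rm lik}$ is consistent, whether or not model (2) is correct.*

Condition (W) is the only hypothesis here that ST neither list nor use explicitly. Under a correct OR model, (9) shows that consistency is equivalent to $\tilde E\{w(Y-\hat m_t)\}\to0$. The argument in ST ends at the balance equations and leaves this limit implicit. We do not claim that the limit follows from their listed conditions, which do not mention $\tilde\lambda^t$.

Condition (W) holds if $\tilde\lambda^t$ converges to a constant and the weight, as a function of $(\theta,\lambda)$, has a square-integrable envelope near the limit. Chan & Yam (2014, Theorem 4) use convergence and envelope conditions at the same step.

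## 5 Extensions and comparisons

The proof also evaluates the optimal variance. Under model (2), both calibrated estimators have asymptotic variance
$$
V^t_{\rm NP}-q^{-2}\operatorname{dist}^2(m_t,\mathcal Z)+q^{-2}\operatorname{dist}^2(k_t,\mathcal U). \tag{10}
$$

Apart from the domination bounds in Appendix I.1, the logistic link is used in only two ways. It gives (3), and under a correct PS model it makes each partial derivative of $\pi_\theta$ at $\theta^\dagger$ equal to $\pi(1-\pi)$ times an element of $\mathcal Z$. The augmentation that ST propose for other links has both properties, once their preliminary estimate of $\gamma$ is appended to $\tilde\theta$. The proof therefore covers it under (B1), (B3) and the same bounds.

The individual tools are known.

- Estimating a nuisance parameter by maximum likelihood projects out its score; see Pierce (1982), Robins et al. (1994) and Henmi & Eguchi (2004). Lemma 1 below is a case of this, proved by orthogonalizing first, as in Neyman (1959).
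- Splitting an inverse weighted term into a full-data term and a residual term is standard (Tsiatis 2006).
- Regression estimators are calibration-weighted means (Deville & Särndal 1992). The passage from balance to double robustness appears in Tan (2010), Chan & Yam (2014) and Zhao & Percival (2017). ST observe that both of their estimators are calibrated, and use this for the likelihood estimator.
- The limit arguments follow Newey & McFadden (1994, Lemma 4.3), Owen (2001) and Hjort & Pollard (1993), and are reproved here.

The saving comes from formulas (5)–(6) and from the shared use of (8). They remove the expansion of the PS coefficients, the auxiliary estimators, and the separate arguments for each group and each efficiency property. They also make it unnecessary to identify the regression coefficient under a wrong PS model, or to import expansions for the likelihood estimator.

## 6 Conclusion

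Under a correct PS model, choosing an estimator from (4) is a least squares problem with weight $\pi(1-\pi)$. Both calibrated estimators solve it asymptotically, and a correct OR model makes the fit exact. Under a wrong PS model, consistency comes from the balance identity (9). We have not determined how far (W) can be weakened for the likelihood estimator in that case.

## References

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*, 96:723–734.

Chan, K. C. G. and Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science*, 29:380–396.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. *Annals of Statistics*, 36:808–843.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87:376–382.

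Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66:315–331.

Han, P. (2016). Intrinsic efficiency and multiple robustness in longitudinal studies with drop-out. *Biometrika*, 103:683–700.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika*, 91:929–941.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, 4:2111–2245.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In Grenander, U., editor, *Probability and Statistics*, pages 213–234. Wiley.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Annals of Statistics*, 10:475–478.

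Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

Shu, H. and Tan, Z. (2018). Improved estimation of average treatment effects on the treated: Local efficiency, double robustness, and beyond. arXiv:1808.01408.

Shu, H. and Tan, Z. (2020). Improved methods for moment restriction models with data combination and an application to two-sample instrumental variable estimation. *Canadian Journal of Statistics*, 48:259–284. Preprint, arXiv:1808.03786.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101:1619–1637.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*, 97:661–682.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

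Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference*, 5:20160010.

## Appendix I: Technical details

### I.1 Preparation

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\partial$ for differentiation in $\theta$, and $K$ for a generic constant. Limits of random quantities are in probability. Section I.5 derives the following conditions from those used by ST.

- **(B1)** $\tilde\theta-\theta^\dagger=O_p(n^{-1/2})$. If model (1) is correct for $t$, then $m_t(X;\alpha_t^\dagger)=m_t$. If model (2) is correct, then $\delta^\dagger=0$ and $\pi^\dagger=\pi$.
- **(B2)** $\pi^\dagger\le1-\epsilon$ for some $\epsilon>0$. On a ball about $\theta^\dagger$, for $t=0,1$, the quantities
$$
|Y^t|,\qquad |m_t(X;\alpha_t)|,\qquad |\partial m_t(X;\alpha_t)|,\qquad \{\pi_\theta(1-\pi_\theta)\}^{1/2}|f|
$$
are bounded by one random variable $H\ge1$ with $E(H^2)<\infty$.
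- **(B3)** The matrices $J_t=E(R_t|T-\pi^\dagger|\,uu^\top)$, $t=0,1$, are finite and nonsingular.

**Domination.** Finiteness of $J_1$ gives $E(T|f|^2)<\infty$, so we may take $H\ge T|f|$. The chain rule gives
$$
|\partial\pi_\theta|\le K\pi_\theta(1-\pi_\theta)(|f|+H)\le KH .
$$
Call $\theta$ *near* for an observation if $H|\theta-\theta^\dagger|\le r$. Here $r>0$ is a constant small enough to force $\theta$ into the ball of (B2) and to force $\pi_\theta\le1-\epsilon/2$.

For near $\theta$ we have $c_{t,\theta}\le K$, $|u_\theta|\le K(|f|+H)$ and $|T-\pi_\theta|\le T+K\pi_\theta(1-\pi_\theta)$. Hence
$$
|\eta_{t,\theta}|,\ |a_{t,\theta}|,\ |\xi_\theta|\le KH,\qquad
|T-\pi_\theta||u_\theta|^2,\ |\partial\pi_\theta||u_\theta|,\ |\partial u_\theta|\le KH^2, \tag{S1}
$$
and likewise with $z_\theta$ in place of $u_\theta$. Since $E(H^2)<\infty$, we have $\max_iH_i=o_p(n^{1/2})$. By (B1), with probability tending to one, $\tilde\theta$ is near for all $n$ observations.

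It follows that if $W_\theta$ is continuous in $\theta$ and bounded by $KH^2$ for near $\theta$, then
$$
\tilde E(W_{\tilde\theta})\to E(W_{\theta^\dagger}). \tag{S2}
$$
Indeed, let $D_s$ be the supremum of $|W_\theta-W_{\theta^\dagger}|$ over near $\theta$ within distance $s$ of $\theta^\dagger$. With probability tending to one, $|\tilde E(W_{\tilde\theta}-W_{\theta^\dagger})|\le\tilde E(D_s)$. Dominated convergence gives $E(D_s)\to0$ as $s\to0$, and the law of large numbers finishes the argument.

**Lemma 1.** *Let model (2) be correct, and let $G_\theta$ be a fixed linear combination of $Y^0/(1-\pi_\theta)$ and the entries of $u_\theta$ and $z_\theta$. Then*
$$
\tilde E\{(T-\tilde\pi)\tilde G\}=\tilde E\{(T-\pi)QG\}+o_p(n^{-1/2}).
$$
*In particular, $\tilde E(\tilde\xi)=O_p(n^{-1/2})$.*

**Proof of Lemma 1.** Subtracting a fixed linear combination of the entries of $z_\theta$ from $G_\theta$ changes neither side, by (3) and the definition of $Q$. So assume $G=QG$.

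Let $\psi_\theta=(T-\pi_\theta)G_\theta$. Because $\delta^\dagger=0$, its gradient at $\theta^\dagger$ is
$$
\partial\psi=(T-\pi)\,\partial G-\pi(1-\pi)\,G\,(z^\top,0)^\top .
$$
The first term has mean zero because $E(T\mid X,Y^0)=\pi$. The second has mean zero because $G\perp\mathcal Z$.

By (S1), $|\partial\psi_\theta|\le KH^2$ for near $\theta$. Thus (S2) applies to the first-order Taylor remainder divided by $|\theta-\theta^\dagger|$, defined as zero at $\theta^\dagger$. This gives
$$
\tilde E(\tilde\psi-\psi)=\tilde E(\partial\psi)^\top(\tilde\theta-\theta^\dagger)+o_p(1)\,|\tilde\theta-\theta^\dagger|=o_p(n^{-1/2}).
$$
The last assertion follows because $(T-\pi)QG$ has mean zero and finite variance. $\Box$

### I.2 Proof of Proposition 1

Checking the two values of $T$ shows that
$$
\tilde\eta_1=TY^1,\qquad \tilde\eta_0=TY^0-(T-\tilde\pi)\frac{Y^0}{1-\tilde\pi}. \tag{S3}
$$
For $t=0,1$, put $G_\theta=(1-t)Y^0/(1-\pi_\theta)+b^\top u_\theta$. By (S3) and Lemma 1,
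$$
\tilde E(T)\{\hat\nu^t(b)-\nu^t\}=\tilde E\{T(Y^t-\nu^t)-(T-\pi)QG\}+o_p(n^{-1/2}).
$$
Split $G=e+g$, where
$$
e=(1-t)\frac{Y^0-m_0}{1-\pi},\qquad g=m_t-k_t+b^\top u .
$$
Since $E(e\mid X)=0$, we have $Qe=e$. Also $T(Y^t-\nu^t)-(T-\pi)e=q\varphi^t$, by the same check as for (S3). As $\tilde E(T)\to q$, this proves (5) for $t=0,1$. The case $t=\Delta$ follows from $\hat\nu^\Delta(b)=\hat\nu^1(b)-\hat\nu^0(0)$.

For all three indices, $E(q\varphi^t\mid T,X)=T(m_t-\nu^t)$. Since $1\in\mathcal Z$,
$$
E\{q\varphi^t(T-\pi)Qg\}=\langle m_t-\nu^t,Qg\rangle=\langle Qm_t,Qg\rangle .
$$
Therefore $q^2$ times the variance of (5) is
$$
q^2V^t_{\rm NP}-2\langle Qm_t,Qg\rangle+\|Qg\|^2=q^2V^t_{\rm NP}-\|Qm_t\|^2+\|Q(m_t-g)\|^2 .
$$
This is (6), because $m_t-g=k_t-b^\top u$. $\Box$

### I.3 Proof of Proposition 2

First let model (2) be correct. Conditioning on $X$ gives
$$
J_0=J_1=E(\xi\xi^\top)=E\{\pi(1-\pi)uu^\top\}=:J,\qquad E(\xi\eta_t)=\langle u,k_t\rangle. \tag{S4}
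$$
By (S2), $\tilde b_t\to b_t:=J^{-1}\langle u,k_t\rangle$, and $b_t^\top u$ is the projection of $k_t$ on $\mathcal U$. Since $\tilde E(\tilde\xi)=O_p(n^{-1/2})$,
$$
\tilde\nu^t_{\rm reg}=\hat\nu^t(b_t)+o_p(n^{-1/2}). \tag{S5}
$$
Subtraction extends this to $t=\Delta$. In particular the estimator is consistent.

The residual $k_t-b_t^\top u$ is orthogonal to $\mathcal U$. Because $\mathcal Z\subset\mathcal U$, the operator $Q$ fixes this residual and maps $\mathcal U$ into itself. Hence
$$
\|Q(k_t-b^\top u)\|^2=\|k_t-b_t^\top u\|^2+\|Q\{(b_t-b)^\top u\}\|^2 .
$$
Thus $b_t$ minimizes (6), which proves (iii) and (10). If model (1) is also correct for $t$, then $Qm_t=0$ and $k_t=b_t^\top u$. So (5) equals $\varphi^t$ at $b=b_t$, which proves (i).

It remains to prove consistency when only model (1) is known to be correct. It suffices to take $t=0,1$. By the symmetry of $\tilde J_t$,
$$
\tilde\nu^t_{\rm reg}=\tilde E(wY)/\tilde E(T),\qquad w=R_t\tilde c_t(1-\lambda^\top\tilde\xi),\qquad \lambda=\tilde J_t^{-1}\tilde E(\tilde\xi).
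$$
This weight is balanced, since (8) consists of the two rows of $\tilde E(\tilde\xi)-\tilde J_t\lambda=0$ that belong to $\tilde a_t$. It also satisfies (W). Indeed, by (S2), $\lambda$ converges to a constant, while $\tilde E|\tilde c_t-c_t|^2$ and $\tilde E|\tilde c_t\tilde\xi-c_t\xi|^2$ tend to zero.

Now take any balanced weight satisfying (W). As $w=R_tw$, we may assume $w^*=R_tw^*$. By (S2), $\tilde E\{(\hat m_t-m_t)^2\}\to0$. The Cauchy–Schwarz inequality in (9) then gives
$$
\tilde E(wY)\to E(Tm_t)+E\{w^*R_t(Y-m_t)\}=q\nu^t, \tag{S6}
$$
because $E\{R_t(Y-m_t)\mid T,X\}=0$. This proves (ii). $\Box$

### I.4 Proof of Proposition 3

Part (i) follows from $w\ge0$ and the first identity in (9). Part (iii) is (S6).

For (ii), let model (2) be correct, and put $\rho_\lambda=1/(1+\lambda^\top\tilde\xi)$. Uniformly over $|\lambda|\le Mn^{-1/2}$, for any fixed $M$, (S1) gives $\max_i|\lambda^\top\tilde\xi_i|=o_p(1)$. Such $\lambda$ therefore meet the positivity constraints with probability tending to one. If $W$ is any of $\xi$, $R_ta_t$ and $\eta_t$, then (S1) and (S2) give, with the same uniformity,
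$$
\tilde E\{\tilde W(1-\rho_\lambda)\}=\tilde E(\rho_\lambda\tilde W\tilde\xi^\top)\lambda=E(W\xi^\top)\lambda+o_p(n^{-1/2}). \tag{S7}
$$

Let $\lambda_n=J^{-1}\tilde E(\tilde\xi)$, which is $O_p(n^{-1/2})$ by Lemma 1. By (S4) and (S7),
$$
\nabla\ell(\lambda)=\tilde E(\rho_\lambda\tilde\xi)=J(\lambda_n-\lambda)+o_p(n^{-1/2}).
$$
Since $J_t=J$, the left side of (8) at $\rho=\rho_\lambda$ equals, up to $o_p(n^{-1/2})$, the two $a_t$-rows of this same vector $J(\lambda_n-\lambda)$. That left side is also the gradient, in the two refitted coordinates, of the concave function
$$
\tilde E\left[\lambda^\top\tilde\xi+R_t\,\frac{\log(1+\lambda^\top\tilde\xi)-\lambda^\top\tilde\xi}{|T-\tilde\pi|}\right].
$$

One fact now handles both steps. Suppose a concave function has gradient $A(x_n-x)+o_p(n^{-1/2})$ uniformly over $|x-x_n|\le n^{-1/2}$, with $A$ fixed and positive definite. Then a stationary point exists with probability tending to one, and every stationary point is $x_n+o_p(n^{-1/2})$. To see this, fix $s\in(0,1)$. With probability tending to one, the outward radial derivative is negative on the whole sphere $|x-x_n|=sn^{-1/2}$. The maximum over the enclosed ball is then interior, and concavity keeps the radial derivative negative outside it.

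With $A=J$, this fact gives $\hat\lambda=\lambda_n+o_p(n^{-1/2})$. Apply it again to the two refitted coordinates, with the others held at their values in $\hat\lambda$ and with $A$ the corresponding diagonal block of $J$. This gives $\tilde\lambda^t=\lambda_n+o_p(n^{-1/2})$. Finally, (S7) with $W=\eta_t$ yields
$$
\tilde E(T)\,\tilde\nu^t_{\rm lik}=\tilde E(\tilde\eta_t)-E(\eta_t\xi^\top)\lambda_n+o_p(n^{-1/2})=\tilde E(\tilde\eta_t-b_t^\top\tilde\xi)+o_p(n^{-1/2}).
$$
Together with (S5), this proves (ii). $\Box$

### I.5 Relation to the conditions of Shu & Tan

Condition (B3) says that the inverses $E^{-1}(\xi_t^*\zeta_t^{*\top})$ exist. ST use these inverses in the first line of their proof of Proposition 5.

For (B2), their (C5) gives $\pi^\dagger\le1-\epsilon$. Their (C4) and (C6) give second moments for $Y^t$ and $m_t(X;\alpha_t^\dagger)$, and a square-integrable local envelope for $\partial m_t$. The mean value theorem then gives such an envelope for $m_t(X;\alpha_t)$.

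Their (C8), with its neighborhood centered at the limit of $\tilde\theta$, gives square-integrable envelopes for the first two derivatives of $\pi_\theta$. The identity $1=(1-2\pi_\theta)^2+4\pi_\theta(1-\pi_\theta)$ implies
$$
\pi_\theta(1-\pi_\theta)|f|^2\le\left|\frac{\partial^2\pi_\theta}{\partial\gamma\,\partial\gamma^\top}\right|+4\left|\frac{\partial\pi_\theta}{\partial\gamma}\right|^2 ,
$$
which supplies the last envelope in (B2).

For (B1), their (C1) and (C3) identify the limits under correct models and give $\hat\alpha-\alpha^\dagger=O_p(n^{-1/2})$. Up to $o_p(n^{-1/2})$, (C3) also expresses the error of the fitted $(\gamma,\delta)$ as a fixed matrix times $\tilde E\{(T-\pi_\theta)z_\theta\}$ at $\theta=(\gamma^\dagger,\delta^\dagger,\hat\alpha)$. This score has mean zero at $\theta^\dagger$. By (S1), which does not use (B1), it is bounded by $KH$ and its derivative by $KH^2$. Its sample mean is therefore $O_p(n^{-1/2})$, and (B1) follows.
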